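# Saddle Point Problems with a Finite-Dimensional Hadamard Factor: Polylogarithmic Complexity without a Linear Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**—Each iteration of the two-step proximal method for saddle point problems in Hadamard spaces uses one pair of sections $H(x,\cdot)$, $H(\cdot,y)$. We ask how many such pairs a deterministic method needs to reach duality gap $\varepsilon$. The concave-convex function $H$ is 1-Lipschitz in each variable, both spaces have diameter at most 1, one of them has dimension at most $n$, and the dimension of the other is unrestricted. If the $n$-dimensional factor is Euclidean, $O(n\log(1/\varepsilon))$ pairs suffice. We construct compact Hadamard spaces on which at least $\lfloor\log_2(1/\varepsilon)/(10n)\rfloor^n$ pairs are necessary. Thus no linear rate holds uniformly in $H$, already for $n=2$. We also give an algorithm that uses $O_n(\log^{13n+1}(2/\varepsilon))$ pairs and needs no lower curvature bound. The optimal power of the logarithm is therefore of order $n$. Only queries are counted, not arithmetic operations.

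**Keywords**—Hadamard space; saddle point problem; equilibrium problem; proximal algorithm; oracle complexity; lower bound

## I. INTRODUCTION

Vedel, Semenov and Golubeva [1] carried Popov's method [2] over to equilibrium problems in Hadamard spaces. Their main theorem gives Δ-convergence for pseudo-monotone bifunctions of Lipschitz type, and their first example is the saddle point problem (see also [3]). An iteration of their method solves proximal problems for the functions $H(x,\cdot)$ and $H(\cdot,y)$ at one point $(x,y)$. To see how far such a method can be improved, we allow arbitrary computations with these sections and count only how many are used.

In Euclidean spaces, a problem with one $n$-dimensional variable is solved with $O(n\log(1/\varepsilon))$ sections by the center of gravity method [4] with accuracy certificates [5]. Recent work on such problems includes [6]. Lower bounds for proximal oracles and for sections of bilinear functions were proved in [7, 8]. They concern Euclidean problems in which both dimensions are large.

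On Hadamard manifolds, Rusciano [9] obtained a cutting plane bound that depends on the volume of the domain, and hence on curvature. For gradient oracles, dependence on curvature is unavoidable [10, 11]. These lower bounds say nothing about sections, because one section reveals a minimization problem completely. Curvature-free bounds that are polynomial in $1/\varepsilon$ are known under horospherical convexity [12, 13].

In this paper we show that the worst-case number of sections, over Hadamard spaces with one factor of dimension $n$, lies between $c_n\log^n(1/\varepsilon)$ and $C_n\log^{13n+1}(1/\varepsilon)$ for small $\varepsilon$. This holds for deterministic methods, Lipschitz functions and bounded domains. The examples for the lower bound satisfy all the assumptions of [1]. To our knowledge, neither a superlogarithmic lower bound nor a curvature-free polylogarithmic upper bound was known in this setting.

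Our algorithm is a recursive form of the proximal bundle method [14]. Its depth is bounded by means of almost orthogonal pairs of points, an idea modeled on the strainers of [15] and on the dimension theory of [16]. The lower bound uses a resisting oracle in the sense of [4].

## II. PRELIMINARIES AND AUXILIARIES

The following facts can be found in [17, 18]. A Hadamard space $(X,d)$ is a complete geodesic space in which

$$d^2(t\xi\oplus(1-t)\eta,\zeta)\le td^2(\xi,\zeta)+(1-t)d^2(\eta,\zeta)-t(1-t)d^2(\xi,\eta).\tag{1}$$

Its nonempty closed convex subsets are Hadamard spaces. We write $B(c,r)$ for a closed ball. On a bounded Hadamard space, every continuous convex function attains its minimum.

Let $g$ be convex and continuous, and let $\tau>0$. The function $g+d^2(\cdot,c)/\tau$ has a unique minimizer $z$. The map $c\mapsto z$ is nonexpansive, and

$$g(u)+\frac{d^2(u,c)}\tau\ge g(z)+\frac{d^2(z,c)}\tau+\frac{d^2(u,z)}\tau\qquad\forall u\in X.\tag{2}$$

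The barycenter of points $p_i$ with weights $w_i>0$ is the minimizer $z$ of $\sum w_id^2(\cdot,p_i)$. It satisfies Jensen's inequality

$$g(z)\sum w_i\le\sum w_ig(p_i).\tag{3}$$

**Definition 1** ([16]). A Hadamard space has dimension at most $n$ if each of its compact subsets has covering dimension at most $n$.

**Lemma 1** (Helly's theorem, [19]). *Let $n+2$ convex sets be given in a Hadamard space of dimension at most $n$. If every $n+1$ of them have a common point, then all of them do.*

We need two constructions.

*Gluing.* Gluing two Hadamard spaces at a point $e$ gives a Hadamard space. Suppose that $f$ is continuous and convex on both parts. Then $f$ is convex on the union provided that, for some $\lambda\ge0$,

$$f\ge f(e)+\lambda d(\cdot,e)\ \text{ on one part},\qquad f\ge f(e)-\lambda d(\cdot,e)\ \text{ on the other}.\tag{4}$$

Indeed, the slope of $f$ along a geodesic cannot decrease at $e$.

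*Cones.* Let $Y$ be a Hadamard space of diameter at most $1/2$. The unit cone over $Y$ consists of the pairs $(r,y)\in[0,1]\times Y$, with all pairs $(0,y)$ identified to one point, the apex. Its metric is given by

$$d^2((r,y),(r',y'))=r^2+r'^2-2rr'\cos d(y,y').$$

By Berestovskii's theorem [18, II.3.14], it is a Hadamard space. Its diameter is at most 1. The unit cone over a geodesic segment of $Y$ is a convex subset isometric to a planar sector.

## III. SADDLE POINT PROBLEM IN HADAMARD SPACES

Let $K_1,K_2$ be Hadamard spaces, $H:K_1\times K_2\to\mathbb R$ and $n\ge1$. We assume the following conditions:

B1) $K_1$ and $K_2$ have diameter at most 1;

B2) $K_2$ has dimension at most $n$;

B3) $H(\cdot,y)$ is concave, $H(x,\cdot)$ is convex, and both are 1-Lipschitz, for all $x,y$.

The problem is to find $(x,y)$ with

$$\operatorname{gap}(x,y)=\max_{K_1}H(\cdot,y)-\min_{K_2}H(x,\cdot)\le\varepsilon,\qquad 0<\varepsilon<1.$$

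**Definition 2.** A *query* at $(x,y)$ returns the whole functions $H(x,\cdot)$ and $H(\cdot,y)$. A *method* is any deterministic rule that knows $K_1,K_2,\varepsilon$ and chooses its queries and its output from the previous answers.

Algorithm 2 of [1] makes one query per iteration. The associated equilibrium problem has the bifunction

$$F((x,y),(x',y'))=H(x,y')-H(x',y).\tag{5}$$

### A. Recursive Proximal Algorithm

Put $\psi(y)=\max_xH(x,y)$. This function is convex and 1-Lipschitz. A *cut at $y$* is a convex 1-Lipschitz function $f\le\psi$ with $f(y)=\psi(y)$. Two queries give a cut: find a maximizer $x$ of $H(\cdot,y)$ and take $f=H(x,\cdot)$.

The *model* $\varphi$ is the maximum of all cuts obtained so far. It is shared by all calls of the procedure below. It is convex and 1-Lipschitz, satisfies $\varphi\le\psi$, and never decreases with time.

Fix the constants

$$A=8^n,\qquad N=\lceil16\ln(32A/\varepsilon)\rceil,\qquad t=\frac1{16AN},$$

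$$\theta=\frac1{1000(n+1)},\qquad \omega=\theta t,\qquad \sigma=\frac{\omega^2}{64AN^3}.$$

The procedure $R(k,W,c,s,\delta,r)$ receives a depth $k$, a finite sum $W=\sum_pw_pd^2(\cdot,p)$ with positive weights, a minimizer $c$ of $W$, a level $s$, and numbers $\delta,r>0$. The points $p$ are called *anchors*, and $|W|=\sum_pw_p$. The procedure either finds a point near $c$ where $\psi\le s+7\delta/8$, or certifies that $\varphi>s$ on $B(c,r)$.

**Algorithm 1** (procedure $R(k,W,c,s,\delta,r)$).

*Step 1.* Take a cut at $c$. If $\psi(c)\le s+7\delta/8$, return $c$.

*Step 2.* If $\varphi>s$ on $B(c,r)$, return "fail". Otherwise put

$$g=\frac{\max\{\varphi-s,0\}}{\delta},\qquad \tau_i=2^{2-i}r^2,\qquad E_i=\min\Big(g+\frac{d^2(\cdot,c)}{\tau_i}\Big).$$

Choose $i\in\{0,\dots,N-1\}$ such that the corresponding minimizer $z$ and the number $\rho=d(z,c)$ satisfy

$$E_i\le\frac12,\qquad \rho^2\ge\frac{\tau_i}{4N}.\tag{6}$$

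*Step 3.* Take a cut at $y_0=z$ and put $s'=s+3\delta/4$. For $j=0,1,\dots$ do the following.

- If $\psi(y_j)\le s+7\delta/8$, return $y_j$.
- Otherwise put
$$W_j=W+\frac{d^2(\cdot,y_j)+t\,d^2(\cdot,c)}\rho,\qquad c_j=\arg\min W_j,$$
and call $R(k+1,W_j,c_j,s',\psi(y_j)-s',\sigma\rho)$.
- If this call fails, go to Step 2. Otherwise let $y_{j+1}$ be the point it returns.

One execution of Step 3 is called a *pass*.

**Algorithm 2.** Take a cut at any point. Let $U$ be the least value of $\psi$ found so far, let $\bar y$ be a point where it was found, and let $L=\min\varphi$. While $U-L>\varepsilon$, call

$$R\Big(0,\,0,\,\bar y,\,\frac{U+L}2,\,\frac{U-L}2,\,1\Big)$$

and update $U,\bar y,L$.

### B. The Complexity of the Algorithm

We first record some invariants. In a call of depth $k$,

$$r\le1,\qquad \delta>\frac{\varepsilon}{2\cdot 8^k},\qquad \psi\le s+8^k\delta\ \text{ at } c \text{ and at all anchors}.\tag{7}$$

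This is clear for $k=0$. A subcall has $s'>s$ and $\psi(y_j)-s'>\delta/8$. Its new anchors are $y_j$ and $c$, and its center is a barycenter of its anchors. So (7) follows by induction from (3). In particular, $g\le A$ at $c$ and at the anchors when $k\le n$.

By (6), $\rho^2\le\tau_i/2\le2r^2$. Hence the value of $\rho$ in a subcall is at most $2\sigma$ times its value in the calling procedure. Summing a geometric series gives

$$\rho\,|W|\le(1+t)\sum_{l\ge1}(2\sigma)^l\le8\sigma\le t.\tag{8}$$

In a pass, let $v_j$ be the point of $[c,z]$ at distance $\rho(1+t)^{-j}$ from $c$.

**Lemma 2.** *Run Algorithm 2 up to the first moment, if there is one, at which a call of depth $n+1$ is issued. In every call of depth at most $n$ the following statements hold.*

(i) *The index required in Step 2 exists.*

(ii) *In each pass $j\le N-1$, and the points constructed satisfy*
$$d(y_j,v_j)\le\omega\rho,\qquad d(c_j,v_{j+1})\le\omega\rho.\tag{9}$$

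(iii) *If the call returns a point $y$, then $d(y,c)\le2r$. Moreover, for every $u$ with $\varphi(u)\le s$ at the time of return,*
$$d(y,u)\le d(c,u)+\frac r{2N}.\tag{10}$$

(iv) *The call makes at most $P=10N^2/\sigma^2$ passes.*

*Proof.* We argue by induction on time, so that (iii) is available for completed subcalls.

(i) The function $g$ vanishes somewhere in $B(c,r)$, so $E_0\le1/4$. It is $1/\delta$-Lipschitz and $g(c)>7/8$. By (7) and the choice of $N$ we have $\tau_N\le\delta^2$. Therefore

$$E_N\ge\frac78-\frac{\tau_N}{4\delta^2}>\frac12.$$

Let $z_i$ be the minimizer defining $E_i$. Using $z_i$ as a trial point for $E_{i+1}$ gives

$$E_{i+1}-E_i\le d^2(z_i,c)/\tau_i.$$

Sum these inequalities up to the first index at which $E_i$ exceeds $1/2$. There are at most $N$ terms and their sum exceeds $1/4$, so one of them gives (6).

(ii) In Step 2 we have $\min\varphi\le s$. Hence $\psi(c)=\varphi(c)\le s+1$ and $\psi\le s+2$. Each successful subcall multiplies $\psi(y_j)-s'$ by at most $7/8$. Since $2(7/8)^{N-1}\le\delta/8$, the pass ends with $j\le N-1$.

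By (2) and (6), $d^2(z,u)\le d^2(c,u)+4N\rho^2g(u)$. Convexity extends this to the segment:

$$d^2(v,u)\le d^2(c,u)+4N\rho^2g(u)\qquad\forall v\in[c,z],\ u\in K_2.\tag{11}$$

Apply (11) to the anchors and use (8). We get

$$\rho\,(W(v)-W(c))\le32NA\sigma\rho^2=\frac{\omega^2\rho^2}{2N^2}\qquad\forall v\in[c,z].\tag{12}$$

Consider the nonexpansive map

$$J(y)=\arg\min\big(\rho W+t\,d^2(\cdot,c)+d^2(\cdot,y)\big),$$

so that $c_j=J(y_j)$. The function $\Phi=t\,d^2(\cdot,c)+d^2(\cdot,v_j)$ is minimized at $v_{j+1}$. Using (2), the definition of $J$, and the fact that $c$ minimizes $W$, we obtain

$$d^2(J(v_j),v_{j+1})\le\Phi(J(v_j))-\Phi(v_{j+1})\le\rho\,(W(v_{j+1})-W(c)).$$

Together with (12), this gives

$$d(c_j,v_{j+1})\le d(y_j,v_j)+\frac{\omega\rho}{\sqrt2N}.$$

By (iii) for the subcall, $d(y_{j+1},c_j)\le2\sigma\rho\le\omega\rho/(4N)$. Thus each value of $j$ adds at most $\omega\rho/N$ to the error. Since $y_0=v_0$, (9) follows.

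(iii) A return in Step 1 needs no proof. For a return in Step 3, (9) gives $d(y_j,c)\le(1+\omega)\rho\le2r$. If $\varphi(u)\le s$ at the time of return, then $g(u)=0$ in the preceding Step 2. So (9) and (11) give

$$d(y_j,u)\le d(c,u)+\omega\rho\le d(c,u)+\frac r{2N}.$$

(iv) Suppose that a pass ends because the subcall with index $j$ fails. Let $g^+$ be defined like $g$, but with the model at that moment. Then $g^+\ge g$, and $g^+>3/4$ on $B(c_j,\sigma\rho)$. We claim that

$$g^+>5/8\quad\text{on } B(z,\sigma\rho/2).\tag{13}$$

Otherwise take $u_0$ in this ball with $g^+(u_0)\le5/8$, and put $u_{l+1}=J(u_l)$. The point $J(u)$ is a barycenter in which $u$ has weight 1, while $c$ and the anchors have total weight at most $2t$. By (3) and (7),

$$g^+(u_{l+1})\le g^+(u_l)+2tA=g^+(u_l)+\frac1{8N}.$$

Hence $g^+(u_l)\le3/4$ for $l\le N$. In other words, the present model, and so every earlier one, is at most $s'$ at these points. Apply (10) to the successful subcalls $l<j$:

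$$d(y_{l+1},u_{l+1})\le d(J(y_l),J(u_l))+\frac{\sigma\rho}{2N}\le d(y_l,u_l)+\frac{\sigma\rho}{2N}.$$

It follows that $d(c_j,u_{j+1})\le d(y_j,u_j)\le\sigma\rho$. This contradicts $g^+(u_{j+1})\le3/4$ and proves (13).

Outside the ball in (13), inequalities (2) and (6) give

$$g^++\frac{d^2(\cdot,c)}{\tau_i}\ge E_i+\frac{\sigma^2\rho^2}{4\tau_i}\ge E_i+\frac{\sigma^2}{16N}.$$

Inside the ball, the left side exceeds $5/8\ge E_i+1/8$. So the pass increases the chosen number $E_i$ by at least $\sigma^2/(16N)$. The numbers $E_0,\dots,E_{N-1}$ are nonnegative, never decrease, and are chosen only while they are at most $1/2$. Hence there are at most $N(8N/\sigma^2+1)+1\le P$ passes. ∎

The dimension enters only through the next lemma.

**Lemma 3.** *No call of depth $n+1$ is issued.*

*Proof.* Put $k=n+1$ and consider the first call of depth $k$. At that moment, let $c^0,\dots,c^k$ be the centers of the nested calls. For $i<k$, let $\rho_i,z^i,y^i$ be the current values of $\rho,z,y_j$ at depth $i$.

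The anchors at depth $l$ form the pairs $\{y^i,c^i\}$, $i<l$, with weights $1/\rho_i$ and $t/\rho_i$. We show that these pairs are almost orthogonal as seen from $c^k$, and then apply Lemma 1.

*Distances to the anchors.* By (9), $d(c^{i+1},c^i)\le2\rho_i$. Also $\rho_{i+1}\le2\sigma\rho_i$. So for $i<l\le k$ we have $d(c^l,c^{i+1})\le8\sigma\rho_i\le\omega\rho_i$. By (9) again, there are $v,v'\in[c^i,z^i]$ with

$$d(y^i,v)\le\omega\rho_i,\qquad d(c^l,v')\le2\omega\rho_i.\tag{14}$$

They are consecutive points $v_j,v_{j+1}$. Hence $d(v,v')=t\,d(c^i,v')$ and, since $Nt\le1/16$,

$$\tfrac{15}{16}\rho_i\le d(c^i,v')\le\rho_i.$$

Since $\omega=\theta t$, every anchor $p$ at depth $l$ satisfies

$$t/2\le w_p\,d(c^l,p)\le2t.\tag{15}$$

*Almost orthogonality.* Let $l<k$, let $W$ be the sum at depth $l$, and let $v\in[c^l,z^l]$. For an anchor $p$ of $W$ put $\Delta_p=d^2(v,p)-d^2(c^l,p)$. By (11), $\Delta_p\le4NA\rho_l^2$. Since $c^l$ minimizes $W$, we also have $\sum w_p\Delta_p\ge0$. These two facts and (8) imply

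$$w_p|\Delta_p|\le4NA\rho_l^2|W|\le32NA\sigma\rho_l.$$

By (15),

$$|d(v,p)-d(c^l,p)|\le\frac{|\Delta_p|}{d(c^l,p)}\le\frac{64NA\sigma\rho_l}t\le\omega\rho_l.\tag{16}$$

Write $L_p=d(c^k,p)$. Let $p$ belong to pair $i$ and $q$ to pair $l>i$. By (14), the points $q$ and $c^k$ lie within $\omega\rho_l$ and $2\omega\rho_l$ of $[c^l,z^l]$, respectively. By (15), $L_q\ge t\rho_l/2$. So (16) gives

$$d(p,q)\le L_p+5\omega\rho_l\le L_p+10\theta L_q.$$

Consequently, any two anchors from different pairs satisfy

$$d^2(p,q)\le L_p^2+L_q^2+20\theta L_pL_q.\tag{17}$$

*Application of Helly's theorem.* Define the convex functions

$$h_p=\frac{d^2(\cdot,p)-L_p^2}{2L_p}.$$

Let $u_q$ be the point of $[c^k,q]$ at a small distance $\zeta>0$ from $c^k$. For $p,q$ in different pairs, (1) and (17) give $d^2(u_q,p)\le L_p^2+20\theta\zeta L_p+\zeta^2$. Hence, for sufficiently small $\zeta$,

$$h_p(u_q)\le\begin{cases}-\zeta/2,&p=q,\\ 2\zeta,&p\ne q\text{ in the same pair},\\ 11\theta\zeta,&p,q\text{ in different pairs}.\end{cases}\tag{18}$$

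Put $\alpha_p=w_pL_p/t\in[1/2,2]$. The point $c^k$ is the barycenter of its anchors, so $\sum_p\alpha_ph_p\ge0$ everywhere. Therefore the $k+1$ convex functions

$$G_i=h_{y^i}\quad(0\le i<k),\qquad G_k=\sum_{i<k}\alpha_{c^i}h_{c^i}$$

are never all negative at one point. We show that any $k$ of them are. We use (3), (18) and $k\theta=1/1000$.

To omit $G_k$, take the barycenter of all the points $u_{y^i}$ with weights 1. The weighted sum of the values of each $G_i$, $i<k$, is at most $(-1/2+11k\theta)\zeta<0$.

To omit $G_l$ with $l<k$, give weight 1 to $u_{c^l}$ and weight $1/(40k)$ to each $u_{y^i}$, $i\ne l$. For $i<k$, $i\ne l$, the weighted sum of the values of $G_i$ is at most

$$\Big(-\frac1{80k}+12\theta\Big)\zeta<0.$$

Further, $G_k(u_{c^l})\le(-1/4+22k\theta)\zeta\le-\zeta/5$ and $G_k(u_{y^i})\le5\zeta$. So the weighted sum for $G_k$ is at most $(-1/5+1/8)\zeta<0$.

The $n+2$ convex sets $\{G_i<0\}$ contradict Lemma 1. ∎

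**Theorem 1.** *Under B1)–B3), there is a method that finds a point with gap at most $\varepsilon$ using at most*

$$2^{Cn^2}\ln^{13n+1}(2/\varepsilon)$$

*queries, where $C$ is an absolute constant.*

*Proof.* By Lemma 3, a call of depth $n$ has no subcalls, so it takes at most two cuts. By Lemma 2, any other call takes at most $1+P$ cuts itself and makes at most $PN$ subcalls. Thus a call of depth 0 terminates after at most $2(3PN)^n$ cuts in total.

In Algorithm 2 we start with $U-L\le1$. A successful call multiplies $U-L$ by at most $15/16$, and a failed call by at most $1/2$. So at most $N$ calls of depth 0 are made. Since $PN=O(n^4A^6N^{13})$ and $N=O(n\ln(2/\varepsilon))$, the number of queries is as stated.

It remains to produce the first component of the output. Let $H(x_i,\cdot)$ be the cuts obtained. The set of vectors $\xi$ for which some $y$ satisfies $\xi_i\ge H(x_i,y)$ for all $i$ is convex. It does not meet the open convex set $\{\xi:\max_i\xi_i<L\}$. Separating these two sets gives a probability vector $(\lambda_i)$ with

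$$\sum\lambda_iH(x_i,y)\ge L\qquad\forall y\in K_2.$$

Let $\bar x$ be the barycenter of the $x_i$ with these weights. By (3), $H(\bar x,\cdot)\ge L$. Hence $\operatorname{gap}(\bar x,\bar y)\le U-L\le\varepsilon$. ∎

Algorithm 2 uses $\psi$ only through cuts. It therefore minimizes, with the same bound, any convex 1-Lipschitz function on $K_2$ for which cuts are available.

### C. Examples and the Lower Bound

We construct spaces in which a minimizer is described by a long binary word, and one query reveals only one letter.

**Definition 3.** A *labyrinth* of length $\ell$ and level $\beta>0$ is a compact Hadamard space $X$ with the following data:

- an *entrance* $o\in X$;
- for each binary word $w$ with $1\le|w|\le\ell$, a set $U_w\subset X\setminus\{o\}$ and a convex 1-Lipschitz function $f_w\ge0$;
- for each word $\pi$ of length $\ell$, an *exit* $e_\pi\in U_\pi$.

We require that:

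L1) the sets $U_w$ with words of equal length are pairwise disjoint;

L2) if $v$ extends $w$, then $U_v\subset U_w$, $f_v\ge f_w$, and $f_v=f_w$ outside $U_w$;

L3) if $|\pi|=\ell$, then $f_\pi(e_\pi)=0$ and $f_\pi\ge\beta$ outside $U_\pi$.

A *$\gamma$-block*, $0<\gamma\le1/4$, is a labyrinth of level $\gamma$ and diameter at most 1 such that, for every $w$,

$$f_w(o)=2\gamma,\qquad f_w\ge2\gamma-4\gamma\,d(\cdot,o).\tag{19}$$

The segment $[-1/2,1/2]$ is a $1/4$-block of length 1. Its entrance is 0 and its exits are the endpoints. The functions are the distances to the exits, and the sets are the two components of the complement of 0.

Multiplying the metric and all functions of a labyrinth by the same positive factor gives a labyrinth whose level is multiplied by that factor.

The next lemma joins blocks in series. Each additional block costs a factor 6 in the level, whatever its length.

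**Lemma 4.** *Let $X$ be a $\gamma$-block of length $\ell$, and let $m\ge1$. By gluing finitely many copies of $X$ at points, one obtains a labyrinth of length $m\ell$ and level $6^{1-m}\gamma$. It satisfies (19) and lies within distance $m$ of its entrance.*

*Proof.* For $m=1$ take $X$. Let $Y$ be the labyrinth for $m$, with data $U^Y_v,f^Y_v$. At each exit $e_\pi$ of $X$, attach a copy $Y_\pi$ of $Y$ by its entrance. Keep the entrance of $X$, and take the exits of the copies as the new exits.

For $|w|\le\ell$, let $\hat U_w$ be the union of $U_w$ and all $Y_\pi$ such that $\pi$ extends or equals $w$. Extend $f_w$ from $X$ by setting, on $Y_\pi$,

$$\hat f_w=\begin{cases}0,&\pi\text{ extends or equals }w,\\ f_w(e_\pi)+d(\cdot,e_\pi),&\text{otherwise}.\end{cases}$$

In the first case $0\le f_w(e_\pi)\le f_\pi(e_\pi)=0$, so the extension is continuous. It is 1-Lipschitz. It is convex by (4), with $\lambda=0$ in the first case and $\lambda=1$ in the second.

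Conditions L1) and L2) hold for these words. Indeed, in the second case $e_\pi\notin U_w$, so $f_v(e_\pi)=f_w(e_\pi)$ for every extension $v$ of $w$. Condition (19) holds because $\hat f_w\ge f_w(e_\pi)$ and $d(\cdot,o)\ge d(e_\pi,o)$ on $Y_\pi$.

Now consider a longer word $\pi v$ with $|\pi|=\ell$. Let $\hat U_{\pi v}$ be the copy of $U^Y_v$ in $Y_\pi$. Put

$$g_{\pi v}=\begin{cases}f^Y_v&\text{on }Y_\pi,\\ 2\gamma+4\gamma\,d(\cdot,e_\pi)&\text{elsewhere},\end{cases}\qquad \hat f_{\pi v}=\max\Big\{\hat f_\pi,\frac{g_{\pi v}}6\Big\}.$$

The function $g_{\pi v}$ is 1-Lipschitz. It is convex by (19) for $Y$ and (4) with $\lambda=4\gamma$.

On $X\setminus U_\pi$ we have $g_{\pi v}/6\le\gamma\le f_\pi$. On $Y_{\pi'}$ with $\pi'\ne\pi$ we have

$$g_{\pi v}/6\le\gamma+d(\cdot,e_{\pi'})\le\hat f_\pi.$$

Hence $\hat f_{\pi v}=\hat f_\pi$ outside $\hat U_\pi$. Further, $\hat f_{\pi v}=f^Y_v/6$ on $Y_\pi$, and off $Y_\pi$ it does not depend on $v$. These facts give L1), L2) and (19) for the longer words.

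Finally, let $v$ have full length. The function $\hat f_{\pi v}$ vanishes at its exit. It is at least $6^{-m}\gamma$ on $Y_\pi\setminus\hat U_{\pi v}$, and at least $\gamma/3$ off $Y_\pi$. This is L3) for $m+1$. ∎

After joining, the value at the entrance is much larger than the level, so the result is no longer a block. Passing to a cone repairs this at the cost of one dimension.

**Lemma 5.** *Let $Y$ be a labyrinth of length $\ell$, level $\beta$ and diameter at most $1/2$. Then the unit cone over $Y$ can be made into a $\beta/8$-block of length $\ell$.*

*Proof.* Each $f_w$ vanishes at an exit, so $f_w\le1/2$ and $\beta\le1/2$. Take the apex as the entrance and the points $(1,e_\pi)$ as the exits. Put

$$U'_w=\{(r,y):r>0,\ y\in U_w\},$$

$$f'_w(r,y)=\tfrac12\max\Big\{rf_w(y),\ \beta\big(d((r,y),(1,o))-\tfrac12\big)\Big\}.$$

Any two points of the cone lie in a convex planar sector. In polar coordinates there, $rf_w(y)=r\,h(\phi)$, where $h$ is convex and 1-Lipschitz and $0\le h\le1/2$. If $h$ is smooth, the gradient of this function has norm $\sqrt{h^2+h'^2}\le2$, and its Hessian has eigenvalues $0$ and $(h+h'')/r\ge0$. By uniform approximation of $h$, the function is convex and 2-Lipschitz in general. Thus $f'_w$ is convex and 1-Lipschitz.

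Conditions L1) and L2) are inherited from $Y$. Since $d((1,e_\pi),(1,o))\le1/2$, the function $f'_\pi$ vanishes at its exit. Outside $U'_\pi$ it is at least $\beta/8$: use the first term of the maximum when $r\ge1/4$, and the second when $r\le1/4$. Finally, $f'_w$ equals $\beta/4$ at the apex, and $f'_w\ge\beta/4-\beta r/2$. This is (19) with $\gamma=\beta/8$. ∎

Next we turn a labyrinth into a saddle point problem. Let

$$\Sigma_D=\Big\{x\in\mathbb R^D:\ x\ge0,\ \sum x_i=\tfrac12\Big\}$$

with the Euclidean metric.

**Lemma 6.** *Let $Y$ be a labyrinth of length $\ell$, level $\beta$ and diameter at most 1. Let $D>2\ell/\beta$. For every method on $\Sigma_D\times Y$ that makes fewer than $\ell$ queries, there is a function $H$ on which its output has gap greater than $\beta/(16\ell^2)$. This function satisfies B3), has a saddle point, and satisfies*

$$|H(x,y)-H(x',y)-H(x,y')+H(x',y')|\le\|x-x'\|\,d(y,y').\tag{20}$$

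*Proof.* Since $\beta\le1$, we have $D>\ell$. Take a word $\pi$ of length $\ell$ and distinct indices $i_1,\dots,i_\ell$. Let $f_j$ and $U_j$ correspond to the first $j$ letters of $\pi$, and put $f_0=0$. Define

$$\mu(x)=\min_ix_i,\qquad \mu_j(x)=\min\{x_{i_1},\dots,x_{i_j}\},\qquad q_j=\mu_j-\mu,\qquad q_{\ell+1}=0,$$

$$H(x,y)=\frac1{4\ell}\Big(\mu(x)+\sum_{j=1}^\ell q_j(x)\big(f_j(y)-f_{j-1}(y)\big)\Big).\tag{21}$$

We can rewrite (21) in two ways:

$$4\ell H=(1-f_\ell)\mu+\sum_{j=1}^\ell(f_j-f_{j-1})\mu_j=\mu+\sum_{j=1}^\ell(q_j-q_{j+1})f_j.$$

Since $0\le f_1\le\dots\le f_\ell\le1$, the first expression is a convex combination of concave 1-Lipschitz functions of $x$. Since $1/2\ge q_1\ge\dots\ge q_\ell\ge0$, the second is convex and 1-Lipschitz in $y$. This proves B3).

The functions $q_j$ and $f_j-f_{j-1}$ are 2-Lipschitz, which gives (20). The center of $\Sigma_D$ and the exit $e_\pi$ form a saddle point.

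We choose the word and the indices while the method runs. We may assume that it makes exactly $\ell-1$ queries, and we treat its output as query number $\ell$. When query $l$ is $(x^l,y^l)$, we make two choices:

- $i_l$ minimizes $x^l_i$ among the unused indices;
- the $l$-th letter of $\pi$ is chosen so that $y^l\notin U_l$, which is possible by L1).

Whatever the later choices are, $q_j(x^l)=0$ for $j\ge l$. By L2), $f_j(y^l)=f_{j-1}(y^l)$ for $j>l$. So both sections at $(x^l,y^l)$ are determined by the choices already made, and all answers agree with the final function $H$.

Let $(x,y)$ be the output. Then $f_\ell(y)\ge\beta$ by L3). Let $x^*$ have coordinates $1/(2\ell)$ at $i_1,\dots,i_\ell$ and zero elsewhere. We obtain

$$\operatorname{gap}(x,y)\ge H(x^*,y)-H(x,e_\pi)\ge\frac1{4\ell}\Big(\frac\beta{2\ell}-\frac1{2D}\Big)>\frac\beta{16\ell^2}.\qquad∎$$

We can now prove the main result.

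**Theorem 2.** *For every $n\ge1$ there are a compact convex set $K_1\subset\ell_2$ and a compact Hadamard space $K_2$ that satisfy B1), B2) and have the following property. For every $\varepsilon\in(0,1)$, any deterministic method that reaches gap at most $\varepsilon$ for all $H$ satisfying B3) needs, in the worst case, at least*

$$\Big\lfloor\frac{\log_2(1/\varepsilon)}{10n}\Big\rfloor^{n}$$

*queries. This remains true if the bifunction (5) is also required to have a solution and to satisfy conditions A1)–A5) of [1] with $a=b=1/2$.*

*Proof.* Fix $m\ge1$. Given a $\gamma$-block, apply Lemma 4 and rescale by $1/(4m)$. We obtain a labyrinth that is $m$ times longer, has diameter at most $1/2$, and has level

$$\frac{6^{1-m}\gamma}{4m}\ge8\cdot32^{-m}\gamma.$$

Lemma 5 turns it into a $\gamma'$-block with $\gamma'\ge32^{-m}\gamma$.

Start from the segment, where $\gamma=1/4$. Alternate these two operations, using the first $n$ times and the second $n-1$ times. The result $Y_m$ is homeomorphic to a finite polyhedron of dimension $n$. It has diameter at most $1/2$, length $\ell=m^n$ and level at least $2\cdot32^{-mn}$.

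Rescale each $Y_m$ by $2^{-m}$ and glue all of them at their entrances $o$. The resulting space $K_2$ is a compact Hadamard space of diameter at most 1. Its dimension is $n$ by the countable sum theorem [20].

Extend the functions of the $m$-th part to the other parts by $f_w(o)+d(\cdot,o)$. They are convex by (4). Conditions L1)–L3) persist because $o$ lies in no $U_w$. Thus, for every $m$, the space $K_2$ is a labyrinth of length $m^n$ and level $\beta_m=2^{1-m-5mn}$.

Choose $D_m>2m^n/\beta_m$ and put

$$K_1=\prod_{m\ge1}2^{-m}\Sigma_{D_m}\subset\ell_2.$$

For a function $H$ from Lemma 6, consider $2^{-m}H(2^mx^{(m)},y)$, where $x^{(m)}$ is the $m$-th component of $x\in K_1$. This function satisfies B3) and (20) and has a saddle point. A query to it is answered by one query to $H$, and gaps are multiplied by $2^{-m}$.

We have $\ell=m^n\le2^{mn-1}$. By Lemma 6, a method with fewer than $m^n$ queries has, on one of these functions, a gap greater than

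$$\frac{2^{-m}\beta_m}{16\ell^2}\ge2^{-7mn-2m-1}\ge2^{-10mn}.\tag{22}$$

Take $m=\lfloor\log_2(1/\varepsilon)/(10n)\rfloor$ to get the stated bound. If this number is zero, there is nothing to prove.

It remains to check the conditions of [1]. The bifunction (5) is continuous, convex in its second argument, and satisfies $F(z,z')=-F(z',z)$. This gives A1), A2) and A4). In a compact space Δ-convergence coincides with convergence, which gives A3). For $z_i=(x_i,y_i)$, two applications of (20) give

$$\begin{aligned}F(z_1,z_3)-F(z_1,z_2)-F(z_2,z_3)&\le\|x_1-x_2\|\,d(y_2,y_3)+d(y_1,y_2)\,\|x_2-x_3\|\\&\le\tfrac12d^2(z_1,z_2)+\tfrac12d^2(z_2,z_3).\end{aligned}$$

This is A5). ∎

**Corollary 1.** *On the spaces of Theorem 2, every deterministic method with $T\ge1$ queries has worst-case gap greater than $2^{-20nT^{1/n}}$. Hence for $n\ge2$ no bound $Cq^T$ with $q<1$ holds uniformly in $H$. Moreover, accuracy $2^{-20n}$ requires at least $2^n$ queries, so the number of queries is not bounded by any polynomial in $n$ and $\log(1/\varepsilon)$.*

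*Proof.* Apply (22) with $m=\lfloor T^{1/n}\rfloor+1$ and with $m=2$. ∎

## IV. CONCLUSIONS

For Lipschitz saddle point problems on bounded Hadamard spaces with one factor of dimension $n$, the worst-case number of sections needed by a deterministic method is polylogarithmic in $1/\varepsilon$. The power of the logarithm lies between $n$ and $13n+1$. For a Euclidean factor, the first power suffices. In particular, for $n\ge2$, no deterministic modification of the two-step proximal method that uses a bounded number of sections per iteration has a uniform linear rate on this class.

The exact power remains open. Our lower bound uses a branching space and a second factor of unrestricted dimension. It does not cover manifolds, two factors of fixed dimension, or randomized methods. The upper bound does not estimate the cost of the auxiliary proximal problems.
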